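# Online Conformal Coverage of Latent Causal Effects Under Dependence and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koukorinis and Silva (2026) bound the coverage gap of doubly robust adaptive conformal inference (DR-ACI) for an observable pseudo-outcome on stationary $\beta$-mixing data. We change the calibration stage and obtain a finite-sample guarantee for the latent conditional average treatment effect (CATE). It needs neither stationarity nor a consistent CATE estimator, and it has no adaptation term. On every data sequence, the mean radius of the intervals is at most an explicit functional $\rho_\alpha$ of the empirical score law, plus a remainder. For no score law can a valid method guarantee less than $\rho_\alpha$, even on iid data. If the scores have a nonincreasing density, $\rho_\alpha$ is their expected shortfall at level $2\alpha$. The remainders are also optimal. Up to a logarithm, the minimax size of the larger of coverage gap and excess radius is the square root of the mixing gap plus the product of nuisance errors, for every mixing profile.

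**Keywords:** conformal prediction, doubly robust estimation, $\beta$-mixing, treatment effects, expected shortfall

## 1 Introduction

The CATE $\tau(X_t)$ is never observed, so an online method cannot tell whether its last interval contained it. DR-ACI (Koukorinis and Silva, 2026) therefore calibrates on the doubly robust pseudo-outcome $\psi_t$. Its main theorem assumes stationarity, polynomial $\beta$-mixing, nuisance rates and a moment bound. It places the time-averaged miscoverage of $\psi_t$ within

$$
\min_{g}\{g/T+2\beta(g)\}+\|\hat e-e\|_2\|\hat\mu-\mu\|_2+O(T^{-1/2}) \tag{1}
$$

of $\alpha$, up to a coupling remainder. The authors state that finite-sample CATE coverage is not proved, and they name non-stationarity as the main open problem.

Covering $\psi_t$ need not help with the CATE. Suppose that $\hat\tau=0$ and that, independently of $X_t$, an unbiased pseudo-outcome equals $1$ with probability $\alpha/2$ and is otherwise uniform on $[0,\alpha/4]$. Its $(1-\alpha)$-quantile is at most $\alpha/4$, while the CATE is at least $\alpha/2$. The perfectly calibrated interval never contains the CATE.

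We prove a coverage decomposition for the CATE itself, with drift allowed, and determine how wide the intervals must be. Two facts drive the result.

**(a) Convex losses transfer to the latent target.** We randomise the radius so that the probability of missing a point is bounded by a convex function of that point. The average of this function at the pseudo-outcomes can be held below $\alpha$ on every sequence. Jensen's inequality passes the bound to the CATE (Lemmas 1 and 2).

**(b) The optimal radius is concave in the score law.** Quantiles lack this property. It allows one algorithm to attain the iid-optimal radius on arbitrary sequences (Lemma 3), which is the main technical step.

> **Scope of Guarantees**
>
> - **Covered:** the latent CATE, which may change over time, and the pseudo-outcome.
> - **Guaranteed:** finite-sample time-averaged coverage, and a width bound on every data sequence.
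> - **Shown optimal:** the leading term of the width, with its constant, and the remainders up to a logarithm.
> - **Not proved:** coverage at a fixed time or at a fixed covariate value.

**Related work.** The closest antecedent is Barber (2020). She found the optimal length of distribution-free intervals for $\mathbb P(Y=1\mid X)$ from iid binary data. Randomised intervals certified by convexity come from that work. Our lower bounds hide latent values in a continuous covariate, as she and Lee and Barber (2021) do. We treat general score laws, arbitrary sequences, mixing and estimated nuisances.

Lei and Candès (2021) and Alaa et al. (2023) cover individual effects under iid sampling. Qiao et al. (2026) give doubly robust online coverage of counterfactual outcomes. For observed responses, recent work treats dependence (Barber and Pananjady, 2026; Zhai et al., 2026), drift (Liang et al., 2026a; Halkiewicz, 2026), and the cost of long-run coverage (Gui et al., 2026; Liang et al., 2026b). These guarantees concern outcomes rather than their conditional means.

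Our multiplier update is a variant of ACI (Gibbs and Candès, 2021) and of its extension to general losses (Feldman et al., 2023). For observed responses, Srinivas (2025) shows that an online method cannot match both the coverage and the length of the best fixed interval on arbitrary sequences. Mannor et al. (2009) show that constrained online learning can in general attain only a convexified benchmark. For the latent target we find that no such relaxation is needed.

**Contributions.**

- *Main result:* a coverage decomposition for the latent CATE without stationarity, together with a pathwise width bound (Theorem 1).
- A matching lower bound on the width, for every score law and every $T$ (Theorem 2).
- The minimax price of dependence and nuisance error, up to a logarithm (Theorem 3).
- Coverage with no gap and no mixing assumption in sequential experiments (Corollary 2).

## 2 Setup and Inferential Targets

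### 2.1 Data and Causal Estimand

The data are $Z_t=(X_t,W_t,Y_t)$ for $t=1,\dots,T$. Treatment $W_t$ is binary, the potential outcomes are integrable, and $Y_t=Y_t(W_t)$. The law of $Z_t$ may depend on $t$. Put

$$
e_t(x)=\mathbb P(W_t=1\mid X_t=x),\qquad \mu_{w,t}(x)=\mathbb E[Y_t(w)\mid X_t=x],\qquad \tau_t=\mu_{1,t}-\mu_{0,t}.
$$

At time $t$ the method uses *fits* $\hat e_t,\hat\mu_{0,t},\hat\mu_{1,t},\hat\tau_t$, produced by any learners. Throughout, $0<\alpha\le1/2$.

**A1 (Unconfoundedness).** $W_t\perp(Y_t(0),Y_t(1))\mid X_t$ for each $t$.

**A2 (Overlap).** $0<e_t<1$, and $\eta\le\hat e_t\le1-\eta$ for some $\eta>0$.

### 2.2 Objects

With all fits evaluated at $X_t$, the pseudo-outcome and its score are

$$
\psi_t=\hat\mu_{1,t}-\hat\mu_{0,t}+\frac{W_t(Y_t-\hat\mu_{1,t})}{\hat e_t}-\frac{(1-W_t)(Y_t-\hat\mu_{0,t})}{1-\hat e_t},\qquad s_t=|\psi_t-\hat\tau_t|.
$$

We write $\hat P_T$ for the empirical law of $s_1,\dots,s_T$. The reported interval is $\hat C_t=[\hat\tau_t(X_t)-R_t,\ \hat\tau_t(X_t)+R_t]$.

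For a law $P$ on $[0,\infty)$ with finite mean, let $\pi_P(q)=\int(s-q)_+\,dP(s)$ and define

$$
\Phi_P(\lambda)=\min\Big\{\lambda,\ \min_{q\ge0}\big[q+\sqrt{2\lambda\pi_P(q)}\big]\Big\},\qquad
\rho_\alpha(P)=\sup_{\lambda>0}\{\Phi_P(\lambda)-\alpha\lambda\}. \tag{2}
$$

The expected shortfall $\mathrm{ES}_u(P)=\min_{q\ge0}\{q+\pi_P(q)/u\}$ is the mean of the top fraction $u$ of $P$ (Rockafellar and Uryasev, 2000). Proposition 1 shows that $\rho_\alpha\le\mathrm{ES}_{2\alpha}$, with equality for nonincreasing densities.

### 2.3 Inferential Targets

We bound two quantities from above:

$$
\mathrm{Gap}_T=\frac1T\sum_{t=1}^T\mathbb P\big(\tau_t(X_t)\notin\hat C_t\big)-\alpha,\qquad
\mathrm{Excess}_T=\mathbb E\Big[\frac1T\sum_{t=1}^TR_t-\rho_\alpha(\hat P_T)\Big].
$$

A two-sided bound on the gap is not possible, because every interval centred at an exact $\hat\tau_t$ contains the CATE. The bound on the excess is what rules out needlessly wide intervals.

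### 2.4 Sources of Uncertainty

Nuisance error enters through

$$
\mathcal E_T=\frac1{\eta T}\sum_{t=1}^T\mathbb E\Big[\|\hat e_t-e_t\|_2\big(\|\hat\mu_{0,t}-\mu_{0,t}\|_2+\|\hat\mu_{1,t}-\mu_{1,t}\|_2\big)\Big].
$$

The norms are taken under the law of $X_t$ with the fits held fixed.

The algorithm clips scores at a level $M$. Let $s_t'$ be the score that the time-$t$ fits assign to an independent copy of $Z_t$. The clipping error is $\mathcal C_T=T^{-1}\sum_t\mathbb E(s_t'-M)_+$. It is zero when the score functions are bounded by $M$.

### 2.5 Dependence Assumption

**A3 ($\beta$-mixing).** There is a nonincreasing sequence $\beta(k)\in[0,1]$ such that, for all $j,k\ge1$,

$$
d_{\mathrm{TV}}\big(\mathcal L(Z_1^j,Z_{j+k}^T),\ \mathcal L(Z_1^j)\otimes\mathcal L(Z_{j+k}^T)\big)\le\beta(k).
$$

No decay rate is required. The marginal laws and the functions $\tau_t$ may change arbitrarily over time.

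## 3 The ES-DR-ACI Method

### 3.1 Guard Bands for Training and Calibration

DR-ACI keeps its training data away from the current observation. For a latent target, the calibration data must be kept away too. We split $\{1,\dots,T\}$ into $G$ *threads* and calibrate separately on each.

**A4 (Guard bands).** For some $g\ge1$ and every $t$, the time-$t$ fits and all earlier scores on the thread of $t$ are functions of $\{Z_i:|i-t|\ge g\}$.

This is a design condition, and either of the following arrangements satisfies it.

- Train the time-$t$ fits on $Z_1^{t-g}$, and use the residue classes modulo $g$ as threads. Then $G\le g$.
- Use the $K$-block cross-fitting of DR-ACI, with guard bands of size $g$, for all four fits. Use the residue classes within each block as threads. Then $G\le Kg$.

Interleaving copies of an online algorithm is standard for delayed feedback (Weinberger and Ordentlich, 2002). Abélès et al. (2025) use delays to handle mixing.

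### 3.2 Algorithm

Fix a resolution $\kappa\in\{1/2,1/3,\dots\}$ and put $x_t=\min\{s_t/M,1\}$. Each thread carries a multiplier $\lambda_t$, whose *scale* is $j=\lfloor\log_2\lambda_t\rfloor$. An action $a$ specifies a random radius and a convex surrogate loss. In the table, $U$ is uniform on $[0,1]$.

| Action $a$ | Radius divided by $M$ | Its mean $\bar R_t(a)$ | Surrogate $h_{t,a}(x)$ |
|---|---|---|---|
| $(q,v)\in\{\kappa,2\kappa,\dots,1\}^2$ | $q+mU$, where $m=\kappa+2^{-j}\lambda_tv$ | $q+m/2$ | $(x-q)_+/m$ |
| null | $0$ | $0$ | $1$ |
| safe | $1+\kappa U$ | $1+\kappa/2$ | $(x-1)_+/\kappa$ |

Let $\mathcal A$ consist of the pairs $(q,v)$ and the null action. The loss of an action is

$$
\ell_t(a)=\bar R_t(a)+\lambda_t\big\{h_{t,a}(x_t)+\kappa h_{t,a}(x_t)^2\big\}. \tag{3}
$$

**Algorithm 1 (expected-shortfall DR-ACI).** Obtain fits and threads satisfying A4. Start each thread with multiplier $3/\alpha$ and with weights $\omega_j(a)=1$ for all scales $j$ and all $a\in\mathcal A$. At each time $t$ of the thread:

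1. If $\lambda_t>1/\alpha$, let $p_t$ be the point mass at the safe action. Otherwise let $p_t\propto\omega_j$, where $j$ is the current scale.
2. Draw an action from $p_t$ and draw $U$, using fresh randomness independent of the data. Report the resulting interval.
3. Observe $x_t$. Unless the round was safe, multiply each $\omega_j(a)$ by $1-\zeta\ell_t(a)$, where $\zeta=\alpha\kappa/8$.
4. With $h_t=\sum_ap_t(a)h_{t,a}$, set the thread's next multiplier to
$$
\max\big\{\kappa,\ \lambda_t\exp\big(\kappa[h_t(x_t)-\alpha]\big)\big\}.
$$

A round costs $O(\kappa^{-2})$ operations. The state does not depend on the draws in step 2.

The function $h_t$ is convex, nondecreasing and $\kappa^{-1}$-Lipschitz, and it takes values in $[0,\kappa^{-1}]$ on $[0,1]$. The table gives

$$
\mathbb P(R_t<Mx\mid\text{data})\le\min\{1,h_t(x)\}\qquad\text{for all }x\ge0. \tag{4}
$$

## 4 Theory

### 4.1 Main Result

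**Theorem 1 (Coverage and width of ES-DR-ACI).** Let $L=\log(1/(\alpha\kappa))$. For every $T$, Algorithm 1 satisfies the following.

*(i) Long-run coverage of the pseudo-outcome.* On every data sequence,

$$
\sum_{t=1}^T\mathbb P(\psi_t\notin\hat C_t\mid\text{data})\le\alpha T+\#\{t\le T:s_t>M\}.
$$

*(ii) Coverage gap decomposition for the CATE.* Under A1–A4,

$$
\frac1T\sum_{t=1}^T\mathbb P\big(\tau_t(X_t)\notin\hat C_t\big)\le\alpha+\underbrace{\frac{6\beta(g)}{\kappa}}_{\text{mixing}}+\underbrace{\frac{\mathcal E_T}{\kappa M}}_{\text{nuisance product}}+\underbrace{\frac{\mathcal C_T}{\kappa M}}_{\text{clipping}}.
$$

*(iii) Width.* On every data sequence,

$$
\frac1T\sum_{t=1}^T\mathbb E[R_t\mid\text{data}]\le\rho_\alpha(\hat P_T)+M\Big(8\kappa+\frac{50L^2}{\alpha\kappa}\cdot\frac GT\Big).
$$

The next two theorems show that these bounds are essentially the best available. A *rule* is any procedure that knows the fits and chooses $R_t\ge0$ from $Z_1^{t-1}$, $X_t$ and independent randomness.

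**Theorem 2 (The leading term is exact).** Let $P$ be any law on $[0,\infty)$ with finite mean. Fix the fits $\hat e=1/2$ and $\hat\mu_0=\hat\mu_1=\hat\tau=0$. There is an iid law $\mathsf P_0$, under which these fits are exact and the scores have law $P$, with the following property.

If a rule has $\mathrm{Gap}_T\le0$ under every iid law with $e\equiv1/2$ and scores in the support of $P$, then under $\mathsf P_0$

$$
\frac1T\sum_{t=1}^T\mathbb ER_t\ge\rho_\alpha(P).
$$

If $P$ has a nonincreasing density, the bound also holds for rules that report arbitrary measurable sets, with $R_t$ read as half the Lebesgue measure of the set.

A rule that looks only at past scores, as the calibration stage of DR-ACI does, has the same radius distribution under every iid law with score law $P$. For such a rule the lower bound applies to all these laws.

Now take $M=1$. Let $\mathcal M(\beta,\epsilon)$ be the class of data laws, each paired with nonrandom fits, that satisfy A1–A3, $s_t\le1$ and $\mathcal E_T\le\epsilon$.

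**Theorem 3 (The remainders are minimax).** For every $\beta$, $\epsilon\ge0$ and $T$, put

$$
\Delta=\min\Big\{1,\ \min_{g\ge1}\{g/T+\beta(g)\}+\epsilon\Big\}.
$$

Then, with $C_\alpha$ depending only on $\alpha$,

$$
\frac{\alpha}{400}\sqrt\Delta\ \le\ \inf_{\text{rules}}\ \sup_{\mathcal M(\beta,\epsilon)}\max\{\mathrm{Gap}_T,\mathrm{Excess}_T\}\ \le\ C_\alpha\sqrt\Delta\,\log(2/\Delta).
$$

Algorithm 1 attains the upper bound. The lower bound uses only strictly stationary laws.

Theorems 2 and 3 are proved in the appendix. Since both lower bounds use stationary data, allowing drift costs nothing in the leading term and at most a logarithm in the remainder.

**Remark 1 (Comparison with the DR-ACI bound).** For the pseudo-outcome, the deterministic bound of Gibbs and Candès (2021) already gives an $O(T^{-1/2})$ gap at step size $T^{-1/2}$. The mixing and nuisance terms of (1) are therefore not needed for that target. For the latent target both are unavoidable, and Theorem 3 shows that they enter through a square root.

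**Remark 2 (Cost of the latent target).** Suppose that $\psi_t-\hat\tau_t(X_t)$ is standard normal and $\alpha=0.1$. The population radius for the pseudo-outcome is $1.645$, while $\rho_\alpha=\mathrm{ES}_{0.2}\approx1.755$. The guarantee for the CATE costs about 7% in width.

**Corollary 1 (Rates).** Assume A1–A4, score functions bounded by a fixed $M$, and $G=O(g)$.

*(i)* Suppose that $\beta(k)=O(k^{-r})$ with $r>1$ and that $\mathcal E_T=o(T^{-1/2})$. These are the rates assumed for (1), with the nuisance rate taken in mean. Let $g=\lceil\sqrt T\rceil$. For fixed $\kappa$,

$$
\mathrm{Gap}_T\le o(T^{-1/2}),\qquad\mathrm{Excess}_T\le8M\kappa+O(T^{-1/2}).
$$

For $\kappa\asymp T^{-1/4}\log T$, both are at most $O(T^{-1/4}\log T)$.

*(ii)* Suppose that mixing is geometric and the propensity is known. Let $g$ be a large multiple of $\log T$, and let $\kappa\asymp T^{-1/2}\log^{3/2}T$. Then both quantities are at most $O(T^{-1/2}\log^{3/2}T)$.

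*Proof.* Substitute into Theorem 1(ii) and (iii). ∎

**Corollary 2 (Sequential experiments).** Let $(\mathcal G_t)$ be a filtration such that $Z_1^{t-1}$, $X_t$ and the time-$t$ fits are $\mathcal G_t$-measurable. Suppose that, given $\mathcal G_t$, treatment is independent of the potential outcomes and has probability $\hat e_t(X_t)\in[\eta,1-\eta]$. Suppose also that $s_t\le M$, and run Algorithm 1 with one thread.

Then $\theta_t=\mathbb E[Y_t(1)-Y_t(0)\mid\mathcal G_t]$ satisfies $T^{-1}\sum_{t\le T}\mathbb P(\theta_t\notin\hat C_t)\le\alpha$ for every $T$, and

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf 1\{\theta_t\in\hat C_t\}\ge1-\alpha\quad\text{a.s.}
$$

No mixing is assumed in this corollary, so long memory is allowed. Its proof is in Section 4.6.

### 4.2 Preliminaries: The Optimal Radius

**Proposition 1.**

*(i)* The functional $\rho_\alpha$ is nonnegative and concave in $P$. It scales linearly with the scores and does not increase when they are clipped.

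*(ii)* We have $\rho_\alpha(P)\le\mathrm{ES}_{2\alpha}(P)$, with equality if $P$ has a nonincreasing density on $(0,\infty)$.

*Proof.* (i) We use the identity

$$
\sqrt{2\lambda\pi}=\inf_{u>0}\{\pi/u+\lambda u/2\}. \tag{5}
$$

It shows that $\Phi_P(\lambda)-\alpha\lambda$ is an infimum of functions that are affine in the pair $(P,\lambda)$. This function is therefore jointly concave, and its supremum over $\lambda$ is concave in $P$. Letting $\lambda\to0$ gives nonnegativity. Rescaling $q$ and $\lambda$ along with the scores gives linear scaling. Clipping can only decrease $\pi_P$.

(ii) Taking $u=2\alpha$ in (5) gives the inequality.

A nonincreasing density can be written as $f(s)=\xi((s,\infty))$ for a measure $\xi$. Then $\pi_P(q)=\frac12\int(c-q)_+^2\,d\xi(c)$, so $\sqrt{\pi_P}$ is convex by Minkowski's inequality. Choose $q_0$ with $P((q_0,\infty))=2\alpha$, and set $\lambda_0=\pi_P(q_0)/(2\alpha^2)$.

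The convex function $\varphi(q)=q+\sqrt{2\lambda_0\pi_P(q)}$ has derivative

$$
\varphi'(q)=1-P((q,\infty))\sqrt{\lambda_0/(2\pi_P(q))},
$$

which vanishes at $q_0$. Hence $\varphi'(0)\le0$, which means $2\pi_P(0)\le\lambda_0$. It follows that $\min\varphi=\varphi(q_0)\le\varphi(0)\le\lambda_0$. Therefore

$$
\Phi_P(\lambda_0)=q_0+2\alpha\lambda_0,\qquad \Phi_P(\lambda_0)-\alpha\lambda_0=q_0+\frac{\pi_P(q_0)}{2\alpha}=\mathrm{ES}_{2\alpha}(P). \tag{6}
$$

∎

In the rest of this section we choose units so that $M=1$.

### 4.3 Lemma 1: Pathwise Control of the Surrogate Loss

**Lemma 1.** Number the rounds of one thread $1,\dots,n$, and write $H_t=h_t(x_t)$. For any $x_1,\dots,x_n\in[0,1]$,

$$
\sum_{t=1}^nH_t\le\alpha n, \tag{7}
$$

$$
\sum_{t=1}^n\lambda_t\big(H_t+\kappa H_t^2-\alpha\big)\ge-\frac3{\alpha\kappa}-2\kappa n. \tag{8}
$$

*Proof.* Put $y_t=\kappa(H_t-\alpha)$, which lies in $[-\alpha\kappa,1]$. If $\lambda_t>1/\alpha$, then $H_t=0$ and the multiplier decreases. Otherwise $\lambda_{t+1}\le\exp(1)/\alpha$. So $\kappa\le\lambda_t\le\lambda_1=3/\alpha$ for all $t$.

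Since $\lambda_{t+1}\ge\lambda_t\exp(y_t)$, we have $\sum_ty_t\le\log(\lambda_{n+1}/\lambda_1)\le0$. This is (7).

Next, $\lambda_t\exp(y_t)\ge\kappa(1-\alpha\kappa)$, so the floor at $\kappa$ adds at most $\alpha\kappa^2$. We also have $\exp(y)\le1+y+y^2$ for $y\le1$, and $y_t^2\le\kappa^2(H_t^2+\alpha^2)$. Together with $\alpha\lambda_t\le3$, these give

$$
\lambda_{t+1}-\lambda_t\le\kappa\lambda_t\big(H_t+\kappa H_t^2-\alpha\big)+4\alpha\kappa^2.
$$

Sum over $t$, and use $\lambda_{n+1}\ge0$ and $4\alpha\le2$, to obtain (8). ∎

### 4.4 Lemma 2: From the Pseudo-Outcome to the CATE

**Lemma 2.** Under A1–A4,

$$
\frac1T\sum_{t=1}^T\mathbb P\big(\tau_t(X_t)\notin\hat C_t\big)\le\frac1T\sum_{t=1}^T\mathbb Eh_t(x_t)+\frac{6\beta(g)+\mathcal E_T+\mathcal C_T}{\kappa}.
$$

*Proof.* We may assume that the right side is finite. Fix $t$, and let $O=(Z_1^{t-g},Z_{t+g}^T)$. By A4, the fits and $h_t$ are functions of $O$. So is $\varepsilon(\cdot)=|\tau_t(\cdot)-\hat\tau_t(\cdot)|$. Let $Z'$ be a copy of $Z_t$ independent of $O$, with covariate $X'$, pseudo-outcome $\psi'$, score $s'$ and clipped score $x'$.

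**Step 1: Decoupling.** Two applications of A3 put the law of $(Z_1^{t-g},Z_t,Z_{t+g}^T)$ within $2\beta(g)$ of the product of its three marginals. A third puts the law of $O$ within $\beta(g)$ of the product of its two marginals. So the laws of $(O,Z_t)$ and $(O,Z')$ differ by at most $3\beta(g)$ in total variation. By (4), and because $h_t\le1/\kappa$ on $[0,1]$,

$$
\mathbb P\big(\tau_t(X_t)\notin\hat C_t\big)\le\mathbb Eh_t(\varepsilon(X'))+3\beta(g),\qquad
\mathbb Eh_t(x')\le\mathbb Eh_t(x_t)+\frac{3\beta(g)}\kappa. \tag{9}
$$

**Step 2: Product bias.** Under A1, direct computation gives the usual doubly robust identity (Chernozhukov et al., 2018):

$$
B:=\mathbb E[\psi'\mid O,X']-\tau_t(X')=(\hat e_t-e_t)\Big\{\frac{\hat\mu_{1,t}-\mu_{1,t}}{\hat e_t}+\frac{\hat\mu_{0,t}-\mu_{0,t}}{1-\hat e_t}\Big\}(X').
$$

By A2 and the Cauchy–Schwarz inequality given $O$, the average of $\mathbb E|B|$ over $t$ is at most $\mathcal E_T$.

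**Step 3: Convexity.** The triangle inequality gives

$$
\varepsilon(X')\le\mathbb E[x'\mid O,X']+\mathbb E[(s'-1)_+\mid O,X']+|B|.
$$

Apply $h_t$, which is nondecreasing, $\kappa^{-1}$-Lipschitz and convex. Conditional Jensen's inequality yields

$$
\mathbb Eh_t(\varepsilon(X'))\le\mathbb Eh_t(x')+\kappa^{-1}\big\{\mathbb E(s'-1)_++\mathbb E|B|\big\}.
$$

Combine this with (9) and average over $t$. ∎

### 4.5 Lemma 3: Width on Arbitrary Sequences

An adversary can make large scores coincide with large multipliers. This defeats the usual comparison with a fixed interval. Algorithm 1 avoids the problem by making the margin $m$ grow in proportion to $\lambda_t$ within each scale, so that the multiplier cancels from the product $\lambda_th_{t,a}$.

**Lemma 3.** In the setting of Lemma 1, let $Q$ be the empirical law of $x_1,\dots,x_n$, and let $\bar R_t=\sum_ap_t(a)\bar R_t(a)$. Then

$$
\sum_{t=1}^n\bar R_t\le n\{\rho_\alpha(Q)+8\kappa\}+\frac{50L^2}{\alpha\kappa}.
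$$

*Proof.* **Step 1: Reduction to the losses.** Let $\bar\ell_t=\sum_ap_t(a)\ell_t(a)$. By (3) and Jensen's inequality, $\bar\ell_t\ge\bar R_t+\lambda_t(H_t+\kappa H_t^2)$. So (8) gives

$$
\sum_t\bar R_t\le\sum_t(\bar\ell_t-\alpha\lambda_t)+\frac3{\alpha\kappa}+2\kappa n. \tag{10}
$$

A safe round has $\bar\ell_t=1+\kappa/2$ and $\alpha\lambda_t>1$. It contributes at most $\kappa/2$ to the sum on the right.

Group the other rounds by scale, and fix a nonempty group $I$ with scale $j$. Write $\langle\cdot\rangle$ for averages over $I$. Let $Q_j$ be the empirical law of the $x_t$ in $I$, and let $\bar\lambda=\langle\lambda_t\rangle\in[2^j,2^{j+1})$.

**Step 2: Regret within a scale.** For $t\in I$ we have $\bar R_t(a)\le5/2$, $\kappa h_{t,a}(x_t)\le1$ and $\lambda_t\le1/\alpha$. Hence

$$
0\le\ell_t(a)\le\tfrac52+2\lambda_th_{t,a}(x_t)\le\frac4{\alpha\kappa}=\frac1{2\zeta}. \tag{11}
$$

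The weight update is the Prod rule of Cesa-Bianchi et al. (2007), and we repeat its short analysis. Consider the logarithm of the ratio of final to initial total weight at scale $j$. It is at most $-\zeta\sum_I\bar\ell_t$. For each $a\in\mathcal A$, it is at least $\sum_I\log(1-\zeta\ell_t(a))-\log|\mathcal A|$. Now $\log(1-z)\ge-z-z^2$ on $[0,1/2]$, and $\log|\mathcal A|\le2L$. Therefore

$$
\sum_I\bar\ell_t\le\sum_I\ell_t(a)+\zeta\sum_I\ell_t(a)^2+\frac{16L}{\alpha\kappa}. \tag{12}
$$

**Step 3: A comparator with a small second moment.** We claim that some $a\in\mathcal A$ satisfies

$$
\big\langle\bar R_t(a)+\lambda_th_{t,a}(x_t)\big\rangle\le\Phi_{Q_j}(\bar\lambda)+\tfrac52\kappa,\qquad
\big\langle\lambda_th_{t,a}(x_t)^2\big\rangle\le1. \tag{13}
$$

Taking $q=1$ in (2) shows that $\Phi_{Q_j}(\bar\lambda)\le1$. If $\Phi_{Q_j}(\bar\lambda)=\bar\lambda$, the null action satisfies (13).

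Otherwise there are $q^*\in[0,1]$ and $u^*\ge0$ with

$$
\Phi_{Q_j}(\bar\lambda)=q^*+\bar\lambda u^*,\qquad\pi_{Q_j}(q^*)=\bar\lambda(u^*)^2/2.
$$

In particular $2^ju^*\le\bar\lambda u^*\le1$. Round $(q^*,2^ju^*)$ up to a grid point $a=(q,v)$, moving each coordinate by at most $\kappa$. Put $u=2^{-j}v$. Then $u\ge u^*$ and $\bar\lambda u\le\bar\lambda u^*+2\kappa$, and the margin at time $t$ is $\kappa+\lambda_tu$. Consequently

$$
\begin{aligned}
\langle\bar R_t(a)\rangle&=q+\frac\kappa2+\frac{\bar\lambda u}2\le q^*+\frac{\bar\lambda u^*}2+\frac52\kappa,\\
\langle\lambda_th_{t,a}(x_t)\rangle&\le\frac{\pi_{Q_j}(q)}u\le\frac{\bar\lambda u^*}2,\\
\langle\lambda_th_{t,a}(x_t)^2\rangle&\le\frac{\pi_{Q_j}(q)}{2^ju^2}\le\frac{\bar\lambda}{2^{j+1}}\le1.
\end{aligned}
$$

The last line uses $(x_t-q)_+^2\le(x_t-q)_+$. This proves (13).

**Step 4: Aggregation over scales.** For this action, (11) and (13) give

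$$
\langle\ell_t(a)\rangle\le\Phi_{Q_j}(\bar\lambda)+\tfrac72\kappa,\qquad
\langle\ell_t(a)^2\rangle\le\frac{25}2+\frac8\alpha\le\frac{16}\alpha.
$$

Insert these in (12), and use $\Phi_{Q_j}(\bar\lambda)-\alpha\bar\lambda\le\rho_\alpha(Q_j)$:

$$
\sum_I(\bar\ell_t-\alpha\lambda_t)\le|I|\big\{\rho_\alpha(Q_j)+\tfrac{11}2\kappa\big\}+\frac{16L}{\alpha\kappa}.
$$

Since $L\ge\log4$, at most $2+L/\log2\le3L$ scales meet $[\kappa,1/\alpha]$. By concavity and nonnegativity of $\rho_\alpha$, the terms $|I|\rho_\alpha(Q_j)$ sum to at most $n\rho_\alpha(Q)$. Substituting in (10), and using $3\le2L^2$, proves the lemma. ∎

### 4.6 Proof of Theorem 1

Summing (7) over the threads gives $\sum_{t\le T}h_t(x_t)\le\alpha T$ on every sequence.

**Part (i)** follows by applying (4) at $x=s_t$ in each round with $s_t\le1$.

**Part (ii)** follows by inserting the same bound in Lemma 2.

**Part (iii)** follows by summing Lemma 3 over the $G$ threads. By Proposition 1(i), the weighted average of the threads' benchmarks is at most $\rho_\alpha$ of the pooled clipped scores. That is in turn at most $\rho_\alpha(\hat P_T)$. ∎

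*Proof of Corollary 2.* Here $\mathbb E[\psi_t\mid\mathcal G_t]=\theta_t$, and $h_t$ is $\mathcal G_t$-measurable. Jensen's inequality gives

$$
h_t(|\theta_t-\hat\tau_t(X_t)|)\le\mathbb E[h_t(x_t)\mid\mathcal G_t].
$$

With (4) and (7), this proves the first claim.

The variables $h_t(x_t)-\mathbb E[h_t(x_t)\mid\mathcal G_t]$ are bounded martingale differences, so their average tends to zero almost surely. Given $\bigvee_t\mathcal G_t$, the miss indicators are independent, with means at most $\mathbb E[h_t(x_t)\mid\mathcal G_t]$. The strong law and (7) give the second claim. ∎

## 5 Discussion

### 5.1 Limitations

**Averaging and randomisation.** As in (1), coverage is averaged over time and covariates. The intervals are randomised, and the null action reports a single point.

**Scope of optimality.** Theorem 2 identifies the best width bound that depends on the score law alone. For a particular data law, a different score can give shorter intervals.

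**Tails and tuning.** The rates in Corollary 1 and Theorem 3 are for bounded scores. Unbounded scores incur the clipping term. Attaining the minimax rate requires choosing $g$ and $\kappa$ from bounds on mixing and nuisance error. We do not know whether the logarithm in Theorem 3 is necessary.

**Constants.** The remainder constants are not optimised, and we report no experiments.

### 5.2 Summary

With a new calibration stage, the scores of DR-ACI give finite-sample coverage of the latent CATE under dependence and arbitrary drift. The optimal mean radius is $\rho_\alpha$, and one algorithm attains it on every data sequence up to an explicit remainder. Dependence and nuisance error cost the square root of the corresponding terms in (1), up to a logarithm.

## Appendix A Proof Details

We use the following theorem of Strassen (1965). If $V$ and $S$ are integrable and $\mathbb E(V-q)_+\le\mathbb E(S-q)_+$ for all real $q$, then they can be coupled so that $\mathbb E[S\mid V]\ge V$. If their means agree, this coupling has $\mathbb E[S\mid V]=V$.

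### A.1 Proof of Theorem 2

Let $X$ be uniform on $[0,1]$, and let $W$ be an independent fair coin. Put $Y(1)=D/2$ and $Y(0)=-D/2$ for a variable $D$ specified below. With the stated fits, $\psi=D$ and $\tau(X)=\mathbb E[D\mid X]$.

Under $\mathsf P_0$, let $D=\sigma S$, where $S\sim P$, $\sigma$ is a fair sign, and $X,W,S,\sigma$ are independent. The fits are then exact, and the score is $S$.

**Step 1: A least favourable latent law.** Fix $\lambda>0$ and let $c=\Phi_P(\lambda)$, so that $0\le c\le\lambda$. Let $V=(c-\lambda U)_+$ with $U$ uniform on $[0,1]$. For $q\ge0$,

$$
\mathbb P(V>q)=\frac{(c-q)_+}\lambda,\qquad\mathbb E(V-q)_+=\frac{(c-q)_+^2}{2\lambda}\le\pi_P(q). \tag{14}
$$

The inequality holds by (2). It extends to $q<0$ because both variables are nonnegative. Couple $V$ and $S$ so that $\chi(V):=\mathbb E[S\mid V]\ge V$.

**Step 2: Hiding the latent values.** Cut $[0,1]$ into $N$ equal cells, and give cell $i$ an independent copy $(V_i,\sigma_i)$ of $(V,\sigma)$. When $X$ falls in cell $i$, draw $S$ from its conditional law given $V=V_i$, and set $D=\sigma_iS$.

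Almost every assignment of the cells defines an iid law on which the rule is valid. Its CATE equals $\sigma_i\chi(V_i)$ on cell $i$. Validity is preserved when we average over assignments.

Compare this mixture with an experiment in which each *round* receives its own independent pair $(V_t,\sigma_t)$. The two can be coupled to agree unless two covariates share a cell, which has probability at most $T^2/N$. In the second experiment the observations have law $\mathsf P_0$, and $(V_t,\sigma_t)$ is independent of $\hat C_t$. Letting $N\to\infty$ gives, in that experiment,

$$
\frac1T\sum_t\mathbb P\big(\sigma_t\chi(V_t)\notin\hat C_t\big)\le\alpha. \tag{15}
$$

**Step 3: The width.** The interval misses $\sigma_t\chi(V_t)$ whenever $V_t>R_t$. By (14) and independence, $\mathbb P(V_t>R_t)\ge(c-\mathbb ER_t)/\lambda$. So (15) gives $T^{-1}\sum_t\mathbb ER_t\ge c-\alpha\lambda$. The supremum over $\lambda$ is $\rho_\alpha(P)$.

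**Step 4: Arbitrary sets.** Suppose that $P$ has a nonincreasing density $f$. Take $q_0$ and $\lambda_0$ as in (6), and let $c=q_0+2\alpha\lambda_0$. We choose a different coupling.

On $\{S\le q_0\}$, let $V=S$. On $\{S>q_0\}$, let $V$ be uniform on $[q_0,c]$ with $\mathbb E[S\mid V]=V$. Strassen's theorem applies to these two conditional laws, because $(c-q)_+^2/(2\lambda_0)\le\pi_P(q)$ for $q\ge q_0$, with equality at $q_0$.

The density of $V$ is $1/\lambda_0$ on $(q_0,c)$. Monotonicity of $f$ gives $\pi_P(q_0)\ge(2\alpha)^2/(2f(q_0))$, which means $f(q_0)\ge1/\lambda_0$. So $\sigma V$ has density at least $1/(2\lambda_0)$ on $[-c,c]$.

A set of measure $2R$ therefore misses $\sigma V$ with probability at least $(c-R)/\lambda_0$. Step 2 applies with $\chi(V)=V$. Then (15) and (6) give the lower bound $c-\alpha\lambda_0=\rho_\alpha(P)$. ∎

### A.2 Proof of Theorem 3

**Upper bound.** If $\Delta=1$, the claim holds because the radii of Algorithm 1 are bounded. Otherwise let $g$ attain the minimum in $\Delta$, and use the residue classes modulo $g$ as threads. Take the largest admissible $\kappa\le\min\{1/2,\sqrt\Delta\log(2/\Delta)\}$. Then $\kappa\asymp\sqrt\Delta\log(2/\Delta)$ and $L=O_\alpha(\log(2/\Delta))$. Theorem 1 gives

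$$
\mathrm{Gap}_T\le\frac{6\Delta}\kappa,\qquad\mathrm{Excess}_T\le8\kappa+\frac{50L^2\Delta}{\alpha\kappa},
$$

which proves the upper bound.

**Lower bound.** Fix the fits $\hat e=\hat\mu_1=1/2$ and $\hat\mu_0=\hat\tau=0$, with $\eta=1/2$. In both constructions below, most units have $Y(1)=1/2$ and $Y(0)=0$, and hence score $1/2$. The CATE is raised by at least $d\le1/4$ on a hidden set $A$ of measure $2d$.

To build $A$, cut $[0,1]$ into $N$ equal cells and view each cell as a circle. In each, take an arc of relative length $2d$ at an independent uniform position. Let $A$ be the union of the arcs.

We first bound the benchmark. Let $0<u\le2\alpha$. By (5), $\Phi_Q(\lambda)$ is at most each of $\lambda$ and $\frac12+\pi_Q(\frac12)/u+\lambda u/2$. Average these two bounds with weights $\alpha-u/2$ and $1-\alpha+u/2$. The resulting coefficient of $\lambda$ is at most $\alpha$. So, for every $Q$,

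$$
\rho_\alpha(Q)\le\frac{1-\alpha}2+\frac u4+\frac{\pi_Q(1/2)}u. \tag{16}
$$

We will check that both constructions satisfy, for every $A$,

$$
\tau\ge\tfrac12+d\,\mathbf 1_A,\qquad\mathbb E\rho_\alpha(\hat P_T)\le\frac{1-\alpha}2+\frac d4. \tag{17}
$$

**Step 1: Nuisance error.** Suppose that $\epsilon>0$, and let $d=\frac\alpha2\sqrt{\min\{\epsilon,1\}}$. Take iid data with $X$ uniform, $Y(0)=0$ and $Y(1)=\frac12+d\,\mathbf 1_A(X)$. Let the propensity be $1/64$ on $A$ and $1/2$ elsewhere.

The score is $\frac12+2dW\mathbf 1_A(X)\le1$. Also

$$
\mathcal E_T\le2\cdot\tfrac12\sqrt{2d}\cdot d\sqrt{2d}=2d^2\le\epsilon,
$$

so the law belongs to $\mathcal M(\beta,\epsilon)$. We have $\mathbb E\pi_{\hat P_T}(1/2)=d^2/16$, and (16) with $u=d/2$ gives (17).

**Step 2: Dependence.** Let $g\le T$ be the smallest positive integer with $\beta(g)\le g/T$, and let $p=\alpha^2/32$. At each integer time, independently with probability $p/T$, a *spell* of $g$ consecutive rounds begins. The probability $\delta$ that a given round lies in a spell satisfies $pg/(2T)\le\delta\le p$. Put $d=\sqrt{\delta/8}$, so that $d\le\alpha/16$.

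Given the spells, the rounds are independent and are generated as follows.

- Outside spells, $X_t$ is uniform on $[0,1]$ and $(Y_t(1),Y_t(0))=(1/2,0)$. The score is $1/2$.
- Inside spells, $X_t$ is uniform on $A$ and $(Y_t(1),Y_t(0))=(3/4,-1/4)$. The score is $1$.

Treatment is an independent fair coin, so $\mathcal E_T=0$. The process is strictly stationary.

To check A3 at lag $k$, resample the spell starts at times up to $j$. This produces a copy of $Z_{j+k}^T$ that is independent of $Z_1^j$. The copy differs from the original with probability at most $2p(g-k)_+/T$. That is zero for $k\ge g$. For $1\le k<g$ it is at most $(g-1)/T<\beta(g-1)\le\beta(k)$. So the law belongs to $\mathcal M(\beta,\epsilon)$.

Off $A$ the CATE is $1/2$. On $A$, since $\delta=8d^2\le2d$, it equals

$$
\frac12+\frac12\cdot\frac{\delta}{\delta+2d(1-\delta)}\ \ge\ \frac12+\frac\delta{8d}\ =\ \frac12+d.
$$

Some spell meets $\{1,\dots,T\}$ with probability at most $2p$. On that event, use (16) with $u=32d\le2\alpha$. Off it, $\pi_{\hat P_T}(1/2)=0$ and we let $u\to0$. Since $\mathbb E\pi_{\hat P_T}(1/2)=\delta/2=4d^2$,

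$$
\mathbb E\rho_\alpha(\hat P_T)-\frac{1-\alpha}2\le16pd+\frac d8\le\frac d4.
$$

This gives (17). Finally,

$$
d^2\ge\frac{pg}{16T}\ge\frac{\alpha^2}{1024}\Big\{\frac gT+\beta(g)\Big\}. \tag{18}
$$

**Step 3: No rule can locate $A$.** In either construction, average over $A$. The cells containing $X_1,\dots,X_T$ are iid uniform and independent of $A$ and the spells. They are distinct with probability at least $1-T^2/N$.

Condition on distinct cells and on the spells, if any. The arc in the cell of $X_t$ is then independent of the earlier observations. Given all that the rule sees at time $t$, the event $X_t\in A$ has probability $2d$ outside a spell and probability $1$ inside one.

Put $\lambda=\frac12+d$. By (17), the conditional miss probability is $1$ if $R_t<\frac12$. It is at least $2d$ if $\frac12\le R_t<\lambda$. In every case, $R_t$ plus $\lambda$ times the conditional miss probability is at least $\lambda$. Averaged over $A$, this gives

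$$
\frac1T\sum_t\mathbb ER_t+\lambda(\alpha+\mathrm{Gap}_T)\ge\lambda(1-T^2/N).
$$

Subtracting the bound in (17), some $A$ satisfies

$$
\mathrm{Excess}_T+\lambda\,\mathrm{Gap}_T\ge(1-\alpha)d-\frac d4-\frac{T^2}N\ge\frac d4-\frac{T^2}N.
$$

Since $\lambda\le1$ and $N$ is arbitrary, the supremum over the class of $\max\{\mathrm{Gap}_T,\mathrm{Excess}_T\}$ is at least $d/8$.

By Step 1 and (18), one of the two constructions has $d\ge(\alpha/32)\sqrt{\Delta/2}$. For that construction, $d/8\ge\alpha\sqrt\Delta/400$. ∎

## References

Abélès, B., Clerico, E. and Neu, G. (2025). Generalization bounds for mixing processes via delayed online-to-PAC conversions. *ALT*.

Alaa, A., Ahmad, Z. and van der Laan, M. (2023). Conformal meta-learners for predictive inference of individual treatment effects. *NeurIPS*.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14.

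Barber, R. F. and Pananjady, A. (2026). Predictive inference for time series: why is split conformal effective despite temporal dependence? *ALT*. arXiv:2510.02471.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21.

Feldman, S., Ringel, L., Bates, S. and Romano, Y. (2023). Achieving risk control in online learning settings. *TMLR*.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Gui, Y., Barber, R. F. and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Halkiewicz, S. M. S. (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.

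Koukorinis, A. and Silva, R. (2026). Doubly robust adaptive conformal inference for causal effects under temporal dependence. arXiv:2606.30500.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

Lei, L. and Candès, E. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 83.

Liang, J., Ren, Z. and Chen, Y. (2026a). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

Liang, J., Ren, Z. and Chen, Y. (2026b). Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565.

Mannor, S., Tsitsiklis, J. N. and Yu, J. Y. (2009). Online learning with sample path constraints. *JMLR*, 10.

Qiao, X., Lin, Y., Ji, K., Wang, X. and Yao, T. (2026). Counterfactual online conformal prediction under adaptive logging. arXiv:2609.30811.

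Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2.

Srinivas, V. (2025). Online conformal prediction with efficiency guarantees. arXiv preprint.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36.

Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48.

Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Conformal coverage for time series: validity and inference. arXiv:2609.33868.
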